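# Tailing Off Caused by Inequality Constraints in the Spectral Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method has been observed to tail off more strongly once inequalities are added to the semidefinite relaxation of max-cut. We determine how strong this effect can be. With $k$ valid inequalities, the eigenvalue function grows near its minimizers at least like the $2^{k+1}$-th power of the distance. For every $k\ge1$ this exponent is attained by an unweighted planar graph with one triangle and $k-1$ four-cycle inequalities. If the proximal weight stays in a compact positive interval, the gap after $N$ serious steps decays geometrically for $k=0$ and as $O(N^{-1-1/(2^k-1)})$ for $k\ge1$. On our instances the latter rate is exact from an open set of starting points, regardless of the bundle size and the number of multiplier updates. Suitably chosen triangle inequalities give the exponent $2^{n-2}$ on a weighted graph with $n$ vertices, which is half the general upper bound. Even with all triangle inequalities present, the exponent is $2^{\Omega(n)}$ for some graphs with bounded degrees and bounded nonnegative integer weights.

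## 1 Introduction

The spectral bundle method [10] solves semidefinite relaxations by minimizing a maximal eigenvalue. Helmberg, Kiwiel and Rendl [9] extended it to inequality constraints, treating the sign constraints by as little as one multiplier update per function evaluation. In experiments on max-cut with triangle inequalities they found the tailing off to be stronger than with equations alone, and they attributed their slowest runs to a very flat objective. This raises a question about the relaxation itself. How flat can a given number of cutting planes make the eigenvalue function, and what does this cost the method?

The available rates do not answer it. Ding and Grimmer [8] bound the number of iterations by $O(\varepsilon^{-3})$, improve this to $O(\varepsilon^{-1})$ under strict complementarity, and obtain linear convergence under further conditions on the weight and the number of eigenvectors. Angell and McCallum [1] extend the sublinear bounds to inequalities. Díaz and Grimmer [7] give rates for proximal bundle methods in terms of a growth exponent, which has to be supplied.

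For general semidefinite programs, Sturm [14] bounds this exponent by means of the singularity degree and shows that it can be exponential in the order of the matrices. Tanigawa [15] finds linear singularity degree in matrix completion, where prescribed entries destroy strict feasibility. Max-cut relaxations look much more benign. They are strictly feasible and their constraints come from a fixed list. The basic relaxation has a unique dual solution [6], although strict complementarity may fail [3].

In this paper we show that each added inequality can double the growth exponent, and that it cannot do more in the worst case. This yields the exact worst-case rate of the serious steps for $k$ inequalities: geometric for $k=0$, then $N^{-2}$, $N^{-4/3}$, $N^{-8/7}$, and so on. The sequence approaches the rate $N^{-1}$ that is guaranteed for arbitrary convex functions with a minimizer [12]. The lower bounds hold from an open set of starting points whenever the weight stays in a compact positive interval. Neither a larger bundle nor an exact solution of the subproblem removes them. Exponential flatness also occurs in the standard relaxation with all triangle inequalities, so it does not depend on a poor selection of cuts.

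Section 2 fixes the notation. Section 3 bounds the growth exponent. Section 4 turns growth properties into upper and lower bounds for the algorithm. Section 5 gives a criterion that determines the exponent exactly, and Section 6 applies it to two families of graphs.

## 2 Semidefinite Relaxations of Max-Cut

Let $A$ be the weighted adjacency matrix of a graph on $n\ge2$ vertices and put $C=-A$. Up to a positive factor and an additive constant, the relaxation is

$$\text{(P)}\qquad \max\ \langle C,X\rangle\quad\text{s.t.}\quad \operatorname{diag}(X)=e,\quad \langle A_i,X\rangle\le b_i\ \ (i\in J),\quad X\succeq0 .$$

Here $|J|=k$, each $A_i$ has zero diagonal, and $b_i>0$. Every nontrivial inequality valid for the cut polytope has this form. The *triangle inequalities* are

$$\sigma_i\sigma_jX_{ij}+\sigma_i\sigma_lX_{il}+\sigma_j\sigma_lX_{jl}\ge-1$$

for distinct vertices $i,j,l$ and arbitrary signs. The *four-cycle inequalities* are the cycle inequalities of length four in the complete graph. Each is a sum of two triangle inequalities.

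Collect all $m=n+k$ constraints in an operator $\mathcal A$ with right hand side $b$, so that $\mathcal A^T(y)=\operatorname{Diag}(y_1,\dots,y_n)+\sum_{i\in J}y_iA_i$. The spectral bundle method minimizes

$$f(y)=n\lambda_{\max}(C-\mathcal A^T(y))+\langle b,y\rangle\qquad\text{over}\qquad S=\{y:y_J\ge0\}.$$

Since $X=I$ is strictly feasible, the minimum $f^*$ is attained and equals the value of (P). Write $h=f-f^*$, and let $Y^*$ be the set of minimizers. The function $f$ is constant along $\hat y=(e,0)$.

The matrix $Z(y)=\mathcal A^T(y)-C+\lambda_{\max}(C-\mathcal A^T(y))I$ is positive semidefinite, and every feasible $X$ satisfies

$$f(y)-\langle C,X\rangle=\langle Z(y),X\rangle+\sum_{i\in J}y_i\,(b_i-\langle A_i,X\rangle).\tag{1}$$

Taking $X=I$ shows that the level sets of $f$ on $S$ are compact modulo $\hat y$. We will also use that, in the spectral norm,

$$\|ZX\|^2\le\|Z\|\,\|X\|\,\langle Z,X\rangle\qquad\text{for } Z,X\succeq0.\tag{2}$$

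We say that $f$ has *growth of order $p$* if

$$\operatorname{dist}(y,Y^*)=O(h(y)^{1/p})\qquad\text{for } y\in S,\ h(y)\le1 .$$

By compactness the estimate then holds on every level set. The *growth exponent* is the infimum of such $p$. Throughout, constants may depend on the instance. In statements about the algorithm they may also depend on its parameters and on the starting point.

## 3 The Growth of the Function $f$

The following lemma is Sturm's facial reduction argument [14], with the number of square roots counted by the dimension of a polyhedron. That polyhedral constraints cost no square root is also known, see [13]. We use Hoffman's theorem [11]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

**Lemma 1.** *Let $M$ be an affine map into the symmetric matrices of order $\nu$, let $P$ be a polyhedron, and suppose that $F=\{y\in P:M(y)\succeq0\}$ is nonempty. Put $\mu=\min\{\dim P,\nu-1\}$, or $\mu=0$ if $\nu=0$. For bounded $y\in P$ and bounded $\varepsilon\ge0$ with $M(y)\succeq-\varepsilon I$,*

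$$\operatorname{dist}(y,F)=O(\varepsilon^{2^{-\mu}}).$$

*Proof.* We use induction on $\nu$. For $\nu\le1$ this is Hoffman's theorem. If $M(\bar y)\succ0$ for some $\bar y\in P$, then moving a fraction $O(\varepsilon)$ of the way from $y$ to $\bar y$ leads into $F$.

Otherwise, separation yields a nonzero $X\succeq0$ with $\langle X,M(\cdot)\rangle\le0$ on $P$. The polyhedron $P'=\{y\in P:M(y)X=0\}$ contains $F$. On $P'$ we may replace $M$ by its compression to $\ker X$, which has smaller order. If $P'=P$, the induction hypothesis applies directly.

If $P'\neq P$, then $\dim P'<\dim P$. From $\langle X,M(y)+\varepsilon I\rangle=O(\varepsilon)$ and (2) we get $M(y)X=O(\sqrt\varepsilon)$. Hence there is a point $y'\in P'$ with $\|y-y'\|=O(\sqrt\varepsilon)$, and $M(y')\succeq-O(\sqrt\varepsilon)I$. The induction hypothesis applies to $y'$ with $\mu$ reduced by at least one. □

**Theorem 1.** *For all edge weights and any $k$ inequalities as in (P), the function $f$ has growth of order $2^{\min\{k+1,\,n-1\}}$.*

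*Proof.* Put $M(y)=\mathcal A^T(y)-C$ and $P=\{y\in S:\langle b,y\rangle=f^*\}$. The corresponding set $F$ is a nonempty subset of $Y^*$. Given $y\in S$ with $h(y)\le1$, shift it along $\hat y$ into $P$. It is then bounded and satisfies $M(y)\succeq-(h(y)/n)I$.

An optimal solution $X^*$ of (P) has $\langle X^*,M(\cdot)\rangle\le0$ on $P$, so it can serve as $X$ in the reduction step above. This step costs at most one square root and leaves matrices of order at most $n-1$. Since $\operatorname{diag}(X^*)=e$, the equations $\operatorname{diag}(M(y)X^*)=0$ determine $y_1,\dots,y_n$ from $y_J$. Thus $\dim P'\le k$, and Lemma 1 applies on $P'$ with $\mu\le\min\{k,n-2\}$. □

For $k=0$ we obtain quadratic growth without strict complementarity. This case also follows from the nondegeneracy of the diagonal constraints [4].

## 4 The Rate of the Spectral Bundle Method

We need little of Algorithm 1 in [9]. At the current iterate $x\in S$ it constructs an affine function $\bar f$ that minorizes $f$ on $S$, and a test point $x^+=x-\nabla\bar f/u\in S$. A *serious step* to $x^+$ is made if

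$$f(x)-f(x^+)\ge m_L\,[f(x)-\bar f(x^+)],$$

where $m_L\in(0,\frac12)$ is fixed. Otherwise a null step leaves $x$ unchanged. This description is valid for every bundle size and every number of multiplier updates. It also covers exact solution of the subproblem and the proximal point method.

We disable the stopping test and let the weight $u$ vary in a fixed interval $[u_{\min},u_{\max}]\subset(0,\infty)$. Let $x^N$ be the iterate after $N$ serious steps, and put $h_N=h(x^N)$ and $\delta_N=h_N-h_{N+1}$. All estimates refer to those $N$ for which the iterates exist. Each serious step needs a function evaluation, so our lower bounds apply to evaluations as well.

The predicted decrease $f(x)-\bar f(x^+)$ is the sum of the nonnegative terms $f(x)-\bar f(x)$ and $u\|x^+-x\|^2$. At a serious step both are at most $\delta_N/m_L$. Together with $f\ge\bar f$ on $S$, this gives

$$\|x^{N+1}-x^N\|=O(\sqrt{\delta_N}),\qquad h_N-h(y)\le O\big(\delta_N+\sqrt{\delta_N}\,\|x^N-y\|\big)\quad(y\in S).\tag{3}$$

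Let $0<\theta\le\frac12$. Since $\delta_N\le h_N$, the second estimate shows, for some $c>0$,

$$y\in S,\quad h(y)\le\tfrac12h_N,\quad\|x^N-y\|=O(h_N^\theta)\qquad\Longrightarrow\qquad\delta_N\ge c\,h_N^{2-2\theta}.\tag{4}$$

The upper bound now follows by a standard argument, cf. [7, 12].

**Theorem 2.** *Let $f$ have growth of order $p\ge2$. Then $h_N$ decays geometrically if $p=2$, and $h_N=O(N^{-p/(p-2)})$ if $p>2$. In particular, the decay is geometric for $k=0$, and $h_N=O(N^{-1-1/(2^k-1)})$ for $k\ge1$.*

*Proof.* Apply (4) with $\theta=1/p$ and $y$ a nearest minimizer. For $p=2$ this gives $\delta_N\ge ch_N$. For $p>2$ put $\beta=1-2/p$. As long as $h_{N+1}>0$, convexity gives

$$h_{N+1}^{-\beta}-h_N^{-\beta}\ge\beta\,\delta_Nh_N^{-\beta-1}\ge\beta c .$$

Sum these inequalities. The last assertion follows from Theorem 1. □

A large growth exponent alone does not give a lower bound, because the iterates might leave the flat region. We will use a stronger property. For $p\ge4$, say that $f$ has a *valley of order $p$* if there are $y^*\in Y^*$, a vector $g$, and an affine function $s$ with the following properties. The function $s$ depends only on $y_J$, it satisfies $s(y^*+tg)=t$, and:

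- **(V1)** For $y\in S$ with $h(y)\le1$, we have $s(y)=O(h(y)^{1/p})$ and $y=y^*+s(y)g+O(h(y)^{2/p})$ modulo $\hat y$.
- **(V2)** For small $|t|$ there are points $\gamma(t)=y^*+tg+O(t^2)$ in $S$ with $h(\gamma(t))\le L|t|^p$, where $L>0$ is a constant.

In this case $Y^*=y^*+\mathbb R\hat y$, and the growth exponent is exactly $p$.

**Theorem 3.** *Let $f$ have a valley of order $p$. There are $K,\bar h>0$ such that every run starting in*

$$U=\{y\in S:\ h(y)<\bar h,\ |s(y)|>K\,h(y)^{2/p}\}$$

*satisfies*

$$h_N=\Theta\big(N^{-p/(p-2)}\big),\qquad\operatorname{dist}(x^N,Y^*)=\Theta\big(N^{-1/(p-2)}\big).$$

*The set $U$ is open relative to $S$ and contains $\gamma(t)$ for all small $t\ne0$.*

*Proof.* The upper bounds follow from Theorem 2 and (V1), and the claim on $\gamma(t)$ follows from (V2). Put $s_N=s(x^N)$. By (V1), all $|s_N|$ are small if $\bar h$ is small. Call step $N$ *steep* if $h_N>2L|s_N|^p$, and *flat* otherwise.

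At a steep step we have $h(\gamma(s_N))\le h_N/2$. By (V1) and (V2), a shift of $\gamma(s_N)$ along $\hat y$ lies within $O(h_N^{2/p})$ of $x^N$. Hence (4) gives $\sqrt{\delta_N}\ge c'h_N^{1-2/p}$. As in the path length estimates of Łojasiewicz type [2], (3) and the concavity of $t^{2/p}$ now yield

$$|s_{N+1}-s_N|=O\big(\delta_Nh_N^{2/p-1}\big)\le K\big(h_N^{2/p}-h_{N+1}^{2/p}\big).$$

This defines $K$, uniformly for small $\bar h$. Thus the potential $\Phi_N=|s_N|-Kh_N^{2/p}$ does not decrease at steep steps. For all $i<N$, monotonicity of $h$, (3) and the Cauchy–Schwarz inequality give

$$\Phi_i-\Phi_N\le|s_i-s_N|=O\big(\sqrt{(N-i)\,h_i}\,\big).\tag{5}$$

At a flat step $i$ we have $Kh_i^{2/p}=O(s_i^2)$. For small $\bar h$ this implies $|s_i|\le2\Phi_i$, hence $h_i=O(\Phi_i^p)$. By (5), $\Phi_i-\Phi_{i+1}\le O(\Phi_i^{p/2})$, which is at most $\Phi_i/2$ for small $\bar h$. Since $\Phi_0>0$, the potential stays positive.

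Now suppose that $\tau=\Phi_N<\Phi_0/2$, and let $i$ be the last index before $N$ with $\Phi_i>2\tau$. Step $i$ decreases the potential, so it is flat and $\Phi_i\le2\Phi_{i+1}\le4\tau$. By (5),

$$\tau\le\Phi_i-\Phi_N=O\big(\sqrt N\,\tau^{p/2}\big).$$

Consequently $|s_N|\ge\Phi_N\ge\min\{\Phi_0/2,\ c''N^{-1/(p-2)}\}$ for all $N\ge1$. Both lower bounds follow, by (V1) and because $s$ vanishes on $Y^*$. □

## 5 Chains of Stresses

We now give a criterion for a valley. It follows the pattern of Sturm's example [14] and of the nested stresses of rigidity theory [5, 15].

Let $X^*$ be feasible for (P), and let $J^*\subseteq J$ index the inequalities that are tight at $X^*$. Let $y^*\in S$ satisfy

$$Z^*=\mathcal A^T(y^*)-C\succeq0,\qquad Z^*X^*=0,\qquad\{i\in J:y_i^*>0\}=J^*.$$

Then $X^*$ and $y^*$ are optimal. Put $T=\{g\in\mathbb R^m:g_{J\setminus J^*}=0\}$. For $g\in T$ we have $\langle b,g\rangle=\langle X^*,\mathcal A^T(g)\rangle$. A *stress* is a vector $g\in T$ with $\mathcal A^T(g)X^*=0$. The diagonal of this equation shows that a stress is determined by $g_J$.

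A *chain of length $d\ge1$* consists of vectors $v_1,\dots,v_d\in\mathbb R^n$, subspaces $G_1,\dots,G_d$, and vectors $g^0\in T$ and $g^j\in G_j$ for $1\le j\le d$. With $D_j=\mathcal A^T(g^j)$, they must satisfy:

- **(C1)** The $v_j$ form a basis of a complement of $\operatorname{range}X^*$ in $\ker Z^*$.
- **(C2)** The space of stresses is $G_1\oplus\dots\oplus G_d$, and $g^d$ is a basis of $G_d$.
- **(C3)** For nonzero $g\in G_j$, the matrix $D=\mathcal A^T(g)$ has $Dv_j\ne0$, $v_j^TDv_j=0$, and $Dv_l=0$ for $l<j$.
- **(C4)** We have $\langle b,g^0\rangle=0$. If $w=w^0+\sum_l\alpha_lv_l$ with $w^0\in\operatorname{range}X^*$, then $w^TD_jw\ge\alpha_{j+1}^2$ for $0\le j<d$.

**Lemma 2.** *A chain of length $d$ gives a valley of order $p=2^{d+1}$. Its direction is $g=g^d$, and for a sufficiently large constant $\kappa$ we may take*

$$\gamma(t)=y^*+\sum_{j=0}^dt_jg^j,\qquad t_d=t,\qquad t_{j-1}=\kappa t_j^2 .$$

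*Proof.* Stresses are determined by their $J$-components. So there is a linear function $\ell$ of $y_J$ that vanishes on $G_1,\dots,G_{d-1}$ and has $\ell(g^d)=1$. Put $s(y)=\ell(y-y^*)$.

To prove (V1), let $y\in S$ with $h=h(y)\le1$. Shift $y$ along $\hat y$ so that $Z(y)=Z^*+\mathcal A^T(y-y^*)$. By (1) and (2),

$$y_{J\setminus J^*}=O(h),\qquad\mathcal A^T(y-y^*)X^*=Z(y)X^*=O(\sqrt h).$$

Hence $y-y^*=z^1+\dots+z^d+O(\sqrt h)$ with $z^j\in G_j$.

We claim that $z^j=O(h^{2^{-j-1}})$. Assume this for all smaller indices. By (C1) and (C3),

$$Z(y)v_j=\mathcal A^T(z^j)v_j+O(h^{2^{-j}}),\qquad v_j^TZ(y)v_j=O(h^{2^{-j}}).$$

The second relation and (2) give $Z(y)v_j=O(h^{2^{-j-1}})$. The map $z\mapsto\mathcal A^T(z)v_j$ is injective on $G_j$, so the first relation proves the claim. Thus $z^d=O(h^{1/p})$ and $y-y^*=z^d+O(h^{2/p})$. Applying $\ell$ yields (V1).

To prove (V2), let $|t|$ be small, depending on $\kappa$. Then $0\le t_0\le\dots\le t_{d-1}\le|t_d|$ and $\gamma(t)\in S$. Split an arbitrary $w\in\mathbb R^n$ as $\bar w+w'$, with $\bar w=w^0+\sum_l\alpha_lv_l\in\ker Z^*$ and $w'\perp\ker Z^*$. By (C3),

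$$D_j\bar w=\sum_{l\ge j}\alpha_lD_jv_l\quad(j\ge1),\qquad\bar w^TD_d\bar w=0 .$$

The matrix $Z^*$ is positive definite on $(\ker Z^*)^\perp$, so it absorbs the terms $t_jw'^TD_jw'$. Using (C4), we find constants $c,K'>0$, independent of $\kappa$, such that

$$w^T\Big(Z^*+\sum_{j=0}^dt_jD_j\Big)w\ \ge\ c\|w'\|^2+\sum_{l=1}^d\Big(\kappa t_l^2\alpha_l^2-K'|t_l\alpha_l|\,\|w'\|\Big)-K't_0\|w\|\,\|w'\|.$$

Each summand is at least $-K'^2\|w'\|^2/(4\kappa)$. For $\kappa\ge dK'^2/(2c)$, the right hand side is therefore at least

$$\tfrac c2\|w'\|^2-K't_0\|w\|\,\|w'\|\ \ge\ -\tfrac{K'^2}{2c}\,t_0^2\|w\|^2 .$$

So $\lambda_{\max}(C-\mathcal A^T(\gamma(t)))\le O(t_0^2)$. Since $\langle b,g^j\rangle=0$ for all $j$, we have $\langle b,\gamma(t)\rangle=f^*$. Hence $h(\gamma(t))=O(t_0^2)=O(|t|^{2^{d+1}})$. □

## 6 Combinatorial Applications

For $d\ge1$ let $H_d$ be the unweighted graph on the $n=d+6$ vertices $0,1,\dots,d,q,a_1,\dots,a_4$ that consists of

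- the edge $\{1,q\}$,
- the four paths $1\,a_1\,0$, $\ 1\,a_2\,q$, $\ 0\,a_3\,q$ and $0\,a_4\,q$,
- the pendant edges $\{0,j\}$ for $2\le j\le d$.

This graph is planar. Let $\sigma_i=1$ on $\{0,1,q\}$ and $\sigma_i=-1$ elsewhere. The cut $\sigma$ contains every edge except $\{1,q\}$.

We identify symmetric matrices with quadratic forms in $w\in\mathbb R^n$ and put $\xi_i=\sigma_iw_i-w_0$. Then $\xi_0=0$, and the matrix of every form in $\xi$ annihilates $\sigma$. For distinct $i,j,l$ and $B=(\xi_i-\xi_j)(\xi_l-\xi_j)$, the condition $\langle B,X\rangle\ge0$ is a triangle inequality. For $1\le j<d$ define

$$B_j'=(\xi_j-\xi_{j+1})(\xi_q-\xi_{j+1}),\qquad B_j''=\xi_j\xi_{j+1},\qquad B_j=B_j'+B_j''=(\xi_j-\xi_{j+1})\xi_q+\xi_{j+1}^2,$$

and let $B_d=\xi_d\xi_q$. The forms $B_j'$, $B_j''$ and $B_d$ give triangle inequalities. For $j<d$, the form $B_j$ gives a four-cycle inequality on $j,0,j+1,q$. In (P), an inequality $\langle B,X\rangle\ge0$ appears with $A_i=\operatorname{Diag}(\operatorname{diag}B)-B$ and $b_i=\operatorname{tr}B$.

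**Theorem 4.** *For the graph $H_d$, the function $f$ has a valley of order $2^{d+1}=2^{n-5}$ for each of the following sets of inequalities:*

*(a) the $k=d$ inequalities $B_1,\dots,B_d$;*

*(b) the $2d-1$ triangle inequalities $B_1',B_1'',\dots,B_{d-1}',B_{d-1}'',B_d$.*

*By (a), the exponent $2^{k+1}$ of Theorem 1 and the rate $N^{-1-1/(2^k-1)}$ of Theorem 2 are best possible for every $k\ge1$.*

*Proof.* Take $X^*=\sigma\sigma^T$, at which all listed inequalities are tight. Up to a diagonal matrix, $-C$ equals

$$Q=\sum_{\text{edges }\{i,j\}\ne\{1,q\}}(\xi_i-\xi_j)^2-(\xi_1-\xi_q)^2 .$$

For the path $i\,a_r\,j$ put $\omega_r=2\xi_{a_r}-\xi_i-\xi_j$. This path contributes $\frac12(\xi_i-\xi_j)^2+\frac12\omega_r^2$ to $Q$. Therefore

$$Q=\xi_1\xi_q+\sum_{j=2}^d\xi_j^2+Z^*=\sum_{j=1}^dB_j+Z^*,\qquad\text{where}\quad Z^*=\tfrac12\xi_q^2+\tfrac12\sum_{r=1}^4\omega_r^2 .$$

In both cases, $y_J^*=e$ and suitable diagonal multipliers give $\mathcal A^T(y^*)-C=Z^*$.

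The kernel of $Z^*$ is given by $\xi_q=\omega_1=\dots=\omega_4=0$, and it has the coordinates $w_0,\xi_1,\dots,\xi_d$. Let $v_j$ be the kernel vector with $\xi_j=1$ and all other coordinates zero. Then (C1) holds with $\alpha_j=\xi_j$.

Each $\mathcal A^T(g)$ is a diagonal matrix plus a combination of the listed forms. It annihilates $\sigma$ exactly if that diagonal matrix vanishes. Let $G_j$ consist of the stresses supported, within $J$, on the inequalities with subscript $j$. Choose $g^j\in G_j$ with $D_j=B_j$. This gives (C2).

The forms with subscript $j$ involve only $\xi_j,\xi_{j+1},\xi_q$. So their matrices annihilate $v_l$ for $l<j$, and the forms take the value zero at $v_j$. Regarded as linear forms, $2B_j'v_j=\xi_q-\xi_{j+1}$ and $2B_j''v_j=\xi_{j+1}$ are independent, and $2B_jv_j=\xi_q\neq0$. This proves (C3).

On $\ker Z^*$ we have $B_j=\xi_{j+1}^2$ for $j<d$. Finally, let $D_0$ be the diagonal form $2w_0^2+2w_1^2-4w_{a_1}^2$, with $g^0_J=0$. Its trace is zero. On $\ker Z^*$ we have $2w_{a_1}=-(w_0+w_1)$, so $D_0=\xi_1^2$ there. Thus (C4) holds, and Lemma 2 and Theorem 3 complete the proof. □

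If weights are allowed, three vertices can be saved. Delete $a_2,a_3,a_4$, give $\{1,q\}$ the weight $\frac12$, and add the edge $\{0,q\}$ with weight $-1$. The same proof applies with $Z^*=\frac12\xi_q^2+\frac12\omega_1^2$ and $n=d+3$. Hence, for $n\ge4$, the largest growth exponent obtainable with triangle inequalities lies between $2^{n-2}$ and $2^{n-1}$.

A cutting plane code would start from the optimal multipliers of the basic relaxation, with $y_J=0$. This start does not avoid the valley.

**Corollary 1.** *Fix $d,m_L,u_{\min},u_{\max}$ and either set of inequalities in Theorem 4. There are edge weights on the complete graph with $d+6$ vertices for which every run from this start has the rates of Theorem 3 with $p=2^{d+1}$.*

*Proof.* Fix a small $t>0$ and replace $C$ by $C-\sum_{i\in J}\gamma_i(t)A_i$. After a translation, the new problem is to minimize the old function $f$ over $S'=\{y:y_J\ge\gamma(t)_J\}\subset S$. The inequalities with subscript $j$ have $\gamma_i(t)=1-t_j$, so $S'$ contains $\gamma(t')$ for all $|t'|\le t$.

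The starting point minimizes $f$ subject to $y_J=\gamma(t)_J$. Therefore $h_0\le Lt^p$ and $s_0=t+O(t^2)$, so it belongs to $U$ for small $t$. Estimates (3) and (4) remain valid, with the same constants, for $y\in S'$. The proof of Theorem 3 uses them only for shifts of $y^*$ and, at steep steps, of $\gamma(s_N)$. At such steps $|s_N|^p<h_0/(2L)<t^p$, so these points lie in $S'$. □

We turn to the relaxation with all $4\binom n3$ triangle inequalities. The preceding construction does not carry over, because a cut makes three quarters of them tight and the additional stresses destroy the chain. We need a matrix $X^*$ with few stresses, one of which is indefinite of rank at least three.

**Theorem 5.** *For every $d\ge1$ there is a graph on $n=81d$ vertices for which the relaxation with all triangle inequalities has a valley of order $2^{d+1}$. Its degrees and its nonnegative integer edge weights are bounded by constants independent of $d$.*

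*Proof.* We first describe one block. Let $V=\{1,2,3\}^4$. A *line* consists of three points that differ in one coordinate only. On $\mathbb R^V=(\mathbb R^3)^{\otimes4}$ let $\Pi_i$ be the operator that averages over coordinate $i$. For $R\subseteq\{1,2,3,4\}$ let $E_R$ be the subspace on which $\Pi_i$ is the identity for $i\in R$ and zero for $i\notin R$. These subspaces are mutually orthogonal. Each contains a vector without zero entries, namely a tensor product of factors $(1,1,1)$ and $(1,1,-2)$.

Let $X_R$ be the tensor product with factors $ee^T$ for $i\in R$ and $\frac12(3I-ee^T)$ for $i\notin R$. It is positive semidefinite, has unit diagonal, and has range $E_R$. Put

$$X^\circ=\tfrac79X_\emptyset+\tfrac1{18}\,(X_{13}+X_{14}+X_{23}+X_{24}).$$

Its off-diagonal entries depend on the set of coordinates in which the two points differ:

| differing coordinates | one | $\{1,2\}$ or $\{3,4\}$ | any other two | three | four |
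|---|---|---|---|---|---|
| entry | $-1/3$ | $1/12$ | $5/24$ | $-1/8$ | $5/48$ |

Let $X^*$ be block diagonal with $d$ copies of $X^\circ$. All its off-diagonal entries have modulus at most $\frac13$, so it satisfies all triangle inequalities. Modulus $\frac13$ occurs only within a line, and three pairwise collinear points form a line. Thus the tight inequalities are exactly $X_{ij}+X_{il}+X_{jl}\ge-1$ for the lines $\{i,j,l\}$ of the blocks.

*The stresses.* For $g\in T$, the matrix $\mathcal A^T(g)$ is block diagonal. Its blocks are the matrices

$$\operatorname{Diag}(x)+\sum_{i=1}^4\operatorname{Diag}(z_i)\Pi_i,$$

where $x,z_i\in\mathbb R^V$ and $z_i$ does not depend on coordinate $i$. Distinct lines share no pair of points, so these data determine $g$.

Such a block annihilates $E_\emptyset$ only if $x=0$. It then annihilates $E_{13},E_{14},E_{23},E_{24}$ exactly if $z_1=z_2=-z_3=-z_4$. This common function depends on no coordinate and is therefore constant. So each block carries a one-dimensional space of stresses, with matrix

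$$D=\Pi_1+\Pi_2-\Pi_3-\Pi_4 .$$

Let $G_j$ be this space for block $j$, and let $D_j$ be the copy of $D$ in that block. Then (C2) holds.

*The chain.* For $i=1,2,3$ let $\varphi_i\in E_{\{i\}}$ be the tensor product with factor $(1,1,1)/\sqrt3$ in position $i$ and $(1,-1,0)/\sqrt2$ elsewhere. Then $D\varphi_1=\varphi_1$, $D\varphi_2=\varphi_2$ and $D\varphi_3=-\varphi_3$. With superscripts indicating the block, put

$$v_j=\varphi_2^{(j)}+\varphi_3^{(j)}+\varphi_1^{(j-1)},$$

omitting the last term for $j=1$. These vectors are orthogonal to each other and to $\operatorname{range}X^*$. Condition (C3) is immediate. In the notation of (C4), $w^TD_jw=\alpha_j^2-\alpha_j^2+\alpha_{j+1}^2$ for $1\le j<d$.

For $D_0$, take $\Gamma(\Pi_1+\Pi_2-\Pi_4)$ in the first block, where $\Gamma$ acts as $\operatorname{Diag}(1,1,-2)$ on the third tensor factor. This matrix belongs to $\mathcal A^T(T)$. It annihilates $E_\emptyset,E_{14},E_{24}$ and $\varphi_3$, and it fixes $\varphi_1$ and $\varphi_2$. It maps $E_{13}$ into $E_{\{1\}}$ and $E_{23}$ into $E_{\{2\}}$. The images have third factor $(1,1,-2)$, so they are orthogonal to all $\varphi_i$ as well as to $\operatorname{range}X^\circ$. Hence $\langle X^*,D_0\rangle=0$ and $w^TD_0w=\alpha_1^2+\alpha_2^2$, where $\alpha_2=0$ if $d=1$. This proves (C4).

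*The weights.* Let $P$ be the orthogonal projector onto the orthogonal complement of $\operatorname{range}X^*+\operatorname{span}\{v_1,\dots,v_d\}$. Let $\chi_j$ be the incidence vector of the union of blocks $j-1$ and $j$, or of block 1 alone if $j=1$. Put

$$Z^*=P+\sum_{j=1}^d\chi_j\chi_j^T .$$

Each $\chi_j$ is constant on blocks and thus orthogonal to $\ker P$. So $\ker Z^*=\ker P$, which is (C1).

The entries of $P$ are at least $-1$, and they vanish outside equal or consecutive blocks. Hence $Z^*$ is entrywise nonnegative and block tridiagonal. Its entries are bounded, and they are rational with a common denominator independent of $d$. Let $A$ be the off-diagonal part of

$$Z^*+\sum_{\text{lines }\Lambda}\mathbf 1_\Lambda\mathbf 1_\Lambda^T .$$

Then $Z^*=\mathcal A^T(y^*)-C$ for a vector $y^*$ whose multipliers are positive on the tight inequalities and zero on the others. Multiplying $A$, $y^*$ and $Z^*$ by the common denominator makes the weights integral. Lemma 2 applies. □

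These are asymptotic worst-case results with constants that depend on the instance. They do not show that the particular test graphs of [9] have large growth exponents, and the upper bounds do not count null steps. They do show that the additional tailing off can be a property of the strengthened relaxation, which no refinement of the multiplier update will remove.

One gap remains. For an odd number $k$ of inequalities that are all triangles, the largest exponent lies between $2^{(k+3)/2}$ and $2^{k+1}$. We do not know its exact value for $k\ge3$.
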